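# Count-Min Tables of Distinct Counters Are Universal for Symmetric Duplicate-Insensitive Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping streams call for sketches whose state does not change when an item is repeated. A standard design puts a distinct counter in every cell of a Count-Min table. We ask whether any other design can do substantially better. For problems about per-key distinct counts that are symmetric in the keys, none can. One fixed collection of subsampled Count-Min tables with bottom-$k$ cells solves every such problem that any duplicate-insensitive sketch of $s$ bits solves, with polylogarithmic overhead in space. The competing sketch may depend on arrival order and need not be mergeable.

We also show that a symmetric decision problem has a duplicate-insensitive sketch of polylogarithmic size exactly when every yes-instance and every no-instance differ by a factor $1+1/\mathrm{polylog}$ in some capped sum $\sum_i\min(x_i,t)$. Both results assume free random hash functions and a polynomially large space of item identifiers. They bound space, and not decoding time.

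## 1 Introduction

Suppose that several routers observe packets, and that each packet carries a flow name (its *key*) and an identifier. A packet may pass through many routers but should be counted once. The object of interest is then the vector $x$ whose entry $x_i$ is the number of distinct packets of flow $i$.

Hadjieleftheriou, Byers and Kollios [16] summarize $x$ by replacing the counters of a Count-Min sketch with distinct counters. They observe that the same replacement fails for the AMS sketch, and they ask where the boundary of duplicate-insensitive aggregation lies. Their work suggests a converse question: *is the replacement recipe complete?* When it fails, could a cleverer duplicate-insensitive sketch succeed?

The competitor has considerable freedom. It can move memory to the keys that look important. It can also exploit arrival order, since duplicate insensitivity and order insensitivity are separate requirements. It could therefore be a *master sketch*, built on the combined stream, that cannot be assembled from local sketches.

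We show that for symmetric problems this freedom is worth only a polylogarithmic factor. Let there be $n$ keys with frequencies at most $N$, and let $L=\Theta(\log(2nN/\eta))$ for an error parameter $\eta$. We assume that random hash functions are free and that there are at least $nN^2/\eta$ possible identifiers.

* **Universality (Theorem 5).** There is a mergeable collection of Count-Min tables with bottom-$k$ cells, of size $O(sL^{11})$ bits, that does not depend on the problem. If any $s$-bit duplicate-insensitive sketch solves a symmetric problem with error $\delta$, these tables solve it with error $2\delta+2\eta$. This includes promise problems and problems whose answers name keys.
* **The boundary (Theorem 8).** Let $\Delta$ be the relative gap by which capped sums separate the two sides of a symmetric decision problem. The optimal size of a duplicate-insensitive sketch lies between $\Delta^{-1/2}$ and $\Delta^{-2}$, up to polylogarithmic factors. Both exponents are attained.

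Symmetry cannot be dropped: without it, order-dependent sketches can be exponentially smaller than order-insensitive ones (Section 5.2).

The proof of universality uses the fact that the competitor must work on every stream with the right frequencies. Our decoder runs it on an imaginary stream in which the keys are renamed at random and grow in lockstep. Keys that are still growing are then interchangeable. At each doubling, the decoder may therefore choose afresh which real key stands behind each name. It gives the names that the competitor watches most closely to the keys that the tables know best.

## 2 Problem Setting

An *item* is a pair $(i,v)\in[n]\times[M]$ of a key and an identifier. The frequency $x_i$ is the number of distinct items with key $i$ in the stream. A *problem* specifies a set of acceptable answers for each $x\in\{0,\dots,N\}^n$.

**Definition 1** (Symmetry). A problem is *symmetric* if permutations $\pi$ of $[n]$ act on answers so that $\pi\cdot a$ is acceptable for $x$ whenever $a$ is acceptable for $(x_{\pi(1)},\dots,x_{\pi(n)})$.

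Examples are approximating a moment, the entropy or a symmetric norm, listing heavy hitters, and estimating all frequencies to within $\epsilon\|x\|_1$.

An *$s$-bit sketch*, $s\ge1$, is a random choice of a deterministic automaton with at most $2^s$ states, each labeled with an answer. The random choice is not charged to the space. The sketch has *error $\delta$* if, on every stream with frequencies at most $N$, its answer is acceptable with probability at least $1-\delta$.

**Definition 2** (Insensitivity). A sketch is *duplicate-insensitive* (DI) if appending an item that already occurs in a stream never changes the state. It is *order- and duplicate-insensitive* (ODI) if its state depends only on the set of items.

ODI sketches are mergeable: the states for two streams determine the state for their union [22].

For a state $q$ of a DI automaton, let $\mathrm{Fix}(q)$ be the set of items that leave $q$ unchanged. Let $\lambda_u(q)$ be the fraction of identifiers $v$ with $(u,v)\notin\mathrm{Fix}(q)$.

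**Property 1** (Monotonicity). Along any run, $\mathrm{Fix}(q)$ contains all items read so far and only grows.

*Proof.* The first claim is the definition. Suppose that stream $D$ leads to $q$ and $f\in\mathrm{Fix}(q)$. For any item $e$, the streams $De$ and $Dfe$ lead to the same state, which therefore fixes $f$. $\square$

We write
$$W_x(t)=\sum_i\min(x_i,t),\qquad \omega(t)=\frac{W_x(t)}{nt},\qquad J=\lfloor\log_2N\rfloor ,$$
and drop the subscript $x$ when it is clear. The function $\omega$ is nonincreasing.

Fix $\eta\in(0,1/2]$ and put $L=\lceil C\log(2nN/\eta)\rceil$. A quantity is *negligible* if it is $O((nN)^ce^{-L/c})$ for an absolute constant $c$. We take $C$ large enough that all negligible terms below sum to at most $\eta/100$.

### 2.1 Bottom-$k$ Sketches and Two Inequalities

Let $g$ assign independent uniform *values* in $[0,1]$ to items. A bottom-$k$ sketch [1] stores the $k$ smallest values it has seen. It is one of the alternatives to Flajolet-Martin bit vectors that [16] permits, and we use it because it gives small counts exactly. The values of key $i$ are denoted $g_{i,1}<g_{i,2}<\cdots$.

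We analyze real values but store only their first $O(L)$ bits. These prefixes are distinct except with negligible probability, and the decoder can then supply the remaining bits from its own coins.

Besides Chernoff bounds, we use two standard facts.

* **Maclaurin's inequality.** For $a_1,\dots,a_n\ge0$, the expected product over a uniformly random $m$-subset is at most $(\frac1n\sum a_i)^m$.
* **Entropy bound.** If a random state $q$ takes at most $2^s$ values and $\Pr[q=q']\le e^{-\phi(q')}$ for all $q'$, then $\mathbb E\phi(q)\le H(q)\le s$. This is a form of Occam's razor [4].

### 2.2 Other Related Work

ODI aggregation was developed in [11, 22]. Count-Min tables [12] with distinct counters appear in [16] and in the work of Cormode and Muthukrishnan on multigraph streams [13]. Subsampling keys at all rates follows Indyk and Woodruff [17].

For ordinary frequencies, characterizations and universal sketches are known for large classes of sums $\sum_if(x_i)$ [5, 6, 21] and for symmetric norms [3]. These results concern particular families of statistics, and the sketches count repetitions. Li, Nguyen and Woodruff [20] turn turnstile algorithms into linear sketches, but the resulting sketch depends on the algorithm.

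Three lines of work are closest to our question. Feldman et al. [14] make a streaming algorithm mergeable when, for each random seed, it computes a total order-invariant function. They show that this fails for promise problems. Cohen et al. [10] prove that every state of an $s$-bit ODI sketch is generated by at most $s$ items. For a single distinct count, Cohen [7], Ting [24], and Pettie, Wang and Yin [23] study DI sketches that are not mergeable. Our $\lambda_u(q)$ is a per-key version of their probability of a state change. We know of no earlier sketch shown to compete with all DI sketches on all symmetric problems.

Capped sums were studied by Cohen [8, 9] as statistics to be estimated. Section 4 shows that they also limit what a DI sketch can learn.

## 3 A Universal Count-Min Sketch

### 3.1 Table Basics

The sketch $U_S$ with *budget* $S\ge1$ uses one hash function $g$ and $2J+3$ independent uniformly random orders of the keys. Call $m$ *admissible* if it is $n$ or a power of two below $n$.

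There is one table for every order $\sigma$, every admissible $m$, and every power of two $k\le2\min(S,N)$. The table has $L$ rows and $\lceil128S/k\rceil$ columns, and each cell is a bottom-$2k$ sketch. Each row hashes keys to columns independently. An item whose key is among the first $m$ keys of $\sigma$ is inserted into its key's cell in every row.

**Property 2** (Union Property). $U_S$ is ODI, and merging local sketches cell by cell gives exactly the master sketch. It has $O(L^3)$ tables of $O(SL)$ values each, so it occupies $O(SL^5)$ bits.

We access the tables only through *probes*. For $0\le j\le J$, the probe $(\sigma,r,k,j)$ concerns the $r$-th key of $\sigma$. It asks for those of the key's $k$ smallest values that are at most $k/2^j$. Its *cost* is
$$k\,\bigl(r\,\omega(2^j)+L\bigr).$$

**Lemma 1.** *There is a procedure that answers a probe from $U_S$ or reports failure. Outside an event of negligible probability, no answer is wrong and every probe of cost at most $S$ is answered.*

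*Proof.* Round $r$ up to an admissible $m$, and round $\min(k,N)$ up to a power of two $k'$. It suffices to answer the probe with $k'$ in place of $k$. Use table $(\sigma,m,k')$, and fail if it does not exist.

Let $i$ be the probed key and $p=k'/2^j$. *Attribute* to $i$ the values found in its cell in more than half of the rows. Call a row *complete* if that cell stores fewer than $2k'$ values that are at most $p$. Answer from the attributed values if there are at least $k'$ of them, or if more than half of the rows are complete. Otherwise fail.

Two given keys share a cell in more than half of the rows with probability at most $2^L64^{-L/2}$. If no pair does, the attributed values belong to $i$. They form an initial segment of its values, since a cell that stores one value of $i$ stores all smaller ones. A complete row stores all values of $i$ up to $p$. So every answer is correct.

For each key $i'$, let $\xi_{i'}$ be the number of its values up to $p$, capped at $k'$ and divided by $k'$. These variables are independent and lie in $[0,1]$, and $\mathbb E\xi_{i'}\le\min(1,x_{i'}/2^j)$. Let $\Xi$ be their sum over the first $m$ keys of $\sigma$. From $e^\xi\le1+2\xi$ and Maclaurin's inequality, $\mathbb Ee^\Xi\le e^{2m\omega(2^j)}$. Hence, except with probability $e^{-L}$, a probe of cost at most $S$ has
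$$k'\Xi\le k'\bigl(2m\omega(2^j)+L\bigr)\le8S.$$

Given this, in each row the sum of $\xi_{i'}$ over the other keys in the cell of $i$ has mean at most $1/16$. Except with probability $2^L16^{-L/2}$, this sum is below $1$ in more than half of the rows. In those rows the cell receives fewer than $k'$ foreign values up to $p$. If $i$ has at least $k'$ values up to $p$, all these rows store its $k'$ smallest values. If it has fewer, all these rows are complete.

A union bound over tables, pairs of keys and $j$ finishes the proof. $\square$

### 3.2 Staged Streams

We now define the stream on which the competitor will be run. A *level assignment* sets $\ell_i=-1$ when $x_i=0$, and otherwise gives key $i$ an integer $\ell_i\ge0$ with
$$2^{\ell_i}\le x_i<16\cdot2^{\ell_i}.$$
Let $n_j$ be the number of keys of level at least $j$.

We call the keys of the imaginary stream *labels*. Choose a uniformly random bijection $\pi$ from labels to keys. The *staged stream* is produced in phases.

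* **Phase $-1$.** Every label $u$ receives a list of one item $(u,v)$ with $v$ uniform. The labels are visited in uniformly random order, and $u$ emits its item if $x_{\pi(u)}>0$.
* **Phase $j=0,\dots,J$.** Every label $u$ receives a fresh list of $c_j=128\cdot2^j$ items $(u,v)$ with independent uniform identifiers. The labels are visited in numerical order. With $i=\pi(u)$, label $u$ emits the first $2^j$ entries if $\ell_i>j$, the first $x_i-2^j$ entries if $\ell_i=j$, and nothing if $\ell_i<j$.

Label $u$ emits $x_{\pi(u)}$ items in total. If $M\ge nN^2/\eta$, all emitted items are distinct except with probability $\eta/2$.

Fix a DI automaton with at most $2^s$ states, and let $q_j$ be its state at the start of phase $j$.

**Lemma 2.** *Let $x_i>0$ and $u=\pi^{-1}(i)$.*

*(a) The item of $u$ in phase $-1$ changes the state with probability $O(sL/W(1))$.*

*(b) Let $0\le j\le J$. If $j\le\ell_i$, or if $i$ has the maximum level, then $\mathbb E\lambda_u(q_j)=O(sL/W(2^j))$.*

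*Proof.* (a) Phase $-1$ emits $n_0=W(1)$ items. Their labels form a uniformly random sequence without repetition, and the position of key $i$ in it is uniform and independent of the items.

Let $q^{(t)}$ be the state after $t$ items, and put $\bar\lambda(q)=\frac1n\sum_{u'}\lambda_{u'}(q)$. Property 1 and Maclaurin's inequality give $\Pr[q^{(t)}=q]\le e^{-t\bar\lambda(q)}$. The entropy bound then gives $\mathbb E\bar\lambda(q^{(t)})\le s/t$. The next label is uniform among $n-t$ labels, so for $t\geq1$ item $t+1$ changes the state with probability at most
$$\frac st\cdot\frac n{n-t}=s\Bigl(\frac1t+\frac1{n-t}\Bigr).$$
The expected number of changes is thus $O(sL)$. Divide by $n_0$.

(b) Before phase $h$, every label whose key has level at least $h$ emits $2^h$ independent items. Given $\pi$, Property 1 yields
$$\Pr[q_h=q\mid\pi]\le\exp\Bigl(-2^h\sum_{u':\,\ell_{\pi(u')}\ge h}\lambda_{u'}(q)\Bigr).$$
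Exchanging the labels of two such keys does not alter the stream before phase $h$. By this symmetry and the entropy bound, $n_h2^h\,\mathbb E\lambda_u(q_h)\le s$ for $0\le h\le\ell_i$.

Since $\lambda_u$ only decreases, $n_h2^h\,\mathbb E\lambda_u(q_j)\le s$ for all $0\le h\le j$. In the case of maximum level, the terms with $h>\ell_i$ have $n_h=0$. Now sum over $h$ and use $W(2^j)\le16\sum_{h=0}^jn_h2^h$. $\square$

A list entry in phase $j\ge0$ is *live* if it is not in $\mathrm{Fix}(q_j)$. In phase $-1$, an entry is live if it is not fixed by the state at the moment its label is visited. Entries that are not live can be deleted without affecting the run.

A label is *opened* when it first has a live entry, whether or not it emits that entry. Let $O_j$ be the set of labels opened by the end of phase $j$, and let $Z_{u,j}$ be the number of live entries of $u$ in phase $j$. Define
$$T_j=\{u\in O_{j-1}:\ell_{\pi(u)}\ge j\},\qquad Y_j=\sum_{u\in T_j}(Z_{u,j}+1).$$

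**Lemma 3.** *For $0\le j\le J$:*

*(a) $\omega(2^j)\,\mathbb E|O_j|=O(sL^2)$.*

*(b) If $n_j>0$, then $\dfrac{n\,\omega(2^j)}{n_j}\,\mathbb EY_j=O(sL^2)$.*

*(c) Except with negligible probability, every label has at most $L$ live entries in the phase in which it is opened.*

*Proof.* For (a) and (b) we may assume $x\ne0$. Let $i$ be a key of maximum level and $u=\pi^{-1}(i)$. For $0\le h\le j$, Lemma 2 gives
$$\mathbb EZ_{u,h}=c_h\,\mathbb E\lambda_u(q_h)=O\Bigl(\frac{sL}{n\omega(2^h)}\Bigr)=O\Bigl(\frac{sL}{n\omega(2^j)}\Bigr).$$
The same bound holds for phase $-1$. Summing over phases,
$$\gamma:=\Pr[u\in O_j]=O\Bigl(\frac{sL^2}{n\omega(2^j)}\Bigr).$$
By symmetry among the keys of level at least $j$, we have $\mathbb EY_j\le n_j(\gamma+\mathbb EZ_{u,j})$. This proves (b).

For (a), fix all lists and the order of phase $-1$. The run can be carried out by looking up the key of a label only when the label is opened. The keys looked up through phase $j$ are then the first $R=|O_j|$ terms of a uniformly random permutation, and $R$ is a stopping time. If $P$ is the position of $i$ in that permutation, then
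$$\gamma=\Pr[P\le R]=\sum_{t=1}^n\frac{\Pr[R\ge t,\,P\ge t]}{n-t+1}\ge\frac{\mathbb E\min(R,P)}n.$$
Since $R\le\min(R,P)+n\mathbf 1[P\le R]$, we get $\mathbb ER\le2n\gamma$. This proves (a).

For (c), the lists in phases $-1$ and $0$ have at most $128\le L$ entries. For $j\ge1$ and any label $u'$, condition on $q_{j-1}$ and put $\lambda=\lambda_{u'}(q_{j-1})$. An entry that is live in phase $j$ lies outside $\mathrm{Fix}(q_{j-1})$. So the probability that $Z_{u',j-1}=0$ and $Z_{u',j}\ge L$ is at most
$$(1-\lambda)^{c_{j-1}}\,(1+\lambda/2)^{2c_{j-1}}\,(2/3)^L\le(2/3)^L.\qquad\square$$

### 3.3 The Decoder: Design and Theory

The decoder does not know $x$, so it derives levels from the hash values. Put $e_i=x_i$ if $x_i<L$, and $e_i=L/g_{i,L}$ otherwise. For $x_i>0$ let
$$\ell_i=\max\bigl(0,\lfloor\log_2(e_i/4)\rfloor\bigr).$$

Let $\mathcal G$ denote the $\min(L,x_i)$ smallest values of every key. Call $\mathcal G$ *good* if $x_i/2\le e_i\le2x_i$ for all $i$. By Chernoff bounds this fails with negligible probability. A good $\mathcal G$ gives a level assignment, and moreover
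$$x_i\ge2\cdot2^{\ell_i}\quad\text{whenever }x_i\ge L.\tag{1}$$

Probes give the decoder two kinds of information.

**(P1)** *A probe with parameters $(k,j)=(L,j)$ tells whether $\ell_i$ is below, equal to, or above $j$.* If it returns $L$ values, or if $L\ge2^j$, it determines $e_i$. Otherwise $e_i<2^j$ and $j\geq1$, so $\ell_i<j$.

**(P2)** *Outside a negligible event, if $\ell_i=j$ and $k\ge L$, a probe with parameters $(k,j)$ returns the $\min(k,x_i)$ smallest values of $i$.* This is clear when $k\ge2^j$. Otherwise (1) applies, and it suffices that $g_{i,k}\le2k/x_i$. That inequality fails with probability $e^{-\Omega(k)}$.

Let $\mathrm{Hyp}(c,b,z)$ be the law of the number of elements of $\{1,\dots,b\}$ in a uniformly random $z$-subset of $[c]$. A label whose key $i$ has level $j$ emits $\mathrm{Hyp}(c_j,x_i-2^j,z)$ of its $z$ live entries in phase $j$. The next lemma samples this number without knowing $x_i$. It uses the unbiased bottom-$k$ estimator [2] and the familiar device of tossing a coin whose bias is an unbiased estimate [19].

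**Lemma 4.** *Condition on a good $\mathcal G$. Let $\ell_i=j\ge0$ and $0\le z\le c_j$. From the $\min(L(z+1),x_i)$ smallest values of key $i$, one can sample $\mathrm{Hyp}(c_j,x_i-2^j,z)$ up to negligible total variation distance.*

*Proof.* Draw the $z$ elements one at a time. At step $t$, after $h\le t-1$ successes, we need a coin of bias
$$\frac{x_i-2^j-h}{c_j-t+1}.$$
If fewer than $L(t+1)$ values are available, we know $x_i$ and toss this coin exactly.

Otherwise put $x'=x_i-Lt\ge L$ and
$$V=\frac{g_{i,L(t+1)}-g_{i,Lt}}{1-g_{i,Lt}},\qquad X=\frac{L-1}V.$$
Given the first $Lt$ values and the earlier coins, $V$ is the $L$-th smallest of $x'$ independent uniform variables. Hence $\mathbb EX=x'$. Binomial tail bounds give
$$\Pr[X<x'/2]\le e^{-(L-1)/4},\qquad\Pr[X>\theta x']\le(e/\theta)^L.$$

Toss a coin of bias $(X+Lt-2^j-h)/(c_j-t+1)$, clipped to $[0,1]$. Without clipping, its mean would be exactly right. No clipping occurs when $x'/2\le X\le8x'$, because then, by (1) and $8x_i<c_j$,
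$$2^j+h\le\frac{x_i+Lt}2\le X+Lt\le8x_i-7Lt\le c_j-t.$$
Clipping therefore changes the mean by at most
$$Ne^{-(L-1)/4}+N\int_8^\infty(e/\theta)^L\,d\theta.$$
The sum over at most $128N$ steps is negligible. $\square$

Name the key orders of $U_S$ as $\sigma_*$ and $\sigma_j,\sigma_j'$ for $0\le j\le J$. The decoder *closes* an opened label when it finds that the label's key has stopped growing, and only then does it commit to that key. At the start of phase $j$, the opened labels that are not closed form $T_j$.

---

**Algorithm 1** (Simulating a DI automaton)

1. Draw the order and lists of phase $-1$, and visit the labels. When a label is opened, give it the next key $i$ of $\sigma_*$. If $x_i=0$, close the label. Otherwise feed its item to the automaton and forget its key.
2. For $j=0,\dots,J$:
   * (a) For each label $u$, draw $Z_{u,j}\sim\mathrm{Bin}(c_j,\lambda_u(q_j))$. Then draw a sequence of that many independent uniform items $(u,v)\notin\mathrm{Fix}(q_j)$.
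   * (b) Sort $T_j$ by decreasing $Z_{u,j}$. Give its $\rho$-th label the $\rho$-th key of level at least $j$ in $\sigma_j$.
   * (c) Give the newly opened labels the first keys of $\sigma'_j$ that no label currently holds.
   * (d) For each label $u$ handled in (b) or (c), with key $i$, sample how many live entries it emits. This is $0$ if $\ell_i<j$, is drawn from $\mathrm{Hyp}(c_j,2^j,Z_{u,j})$ if $\ell_i>j$, and is drawn by Lemma 4 if $\ell_i=j$. Close $u$ if $\ell_i\le j$, and otherwise forget its key.
   * (e) Feed these prefixes of the live sequences to the automaton, in label order.
3. Match the unopened labels to the unused keys uniformly at random. Return the resulting bijection $\pi$ and the final state.

---

**Theorem 5** (Universality). *For all $n,N,s$ and $\eta\in(0,1/2]$ there is an ODI sketch of $O(sL^{11})$ bits, consisting of independent copies of $U_S$, with the following property. If $M\ge nN^2/\eta$ and some $s$-bit DI sketch solves a symmetric problem with error $\delta$, then that problem can be solved from these tables with error at most $2\delta+2\eta$. Only the decoder depends on the problem.*

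*Proof.* Fix an automaton $A$ in the support of the given sketch. We first give Algorithm 1 unrestricted access to the hash values, and then show that probes suffice.

*Step 1: the simulation has the right law.* Condition on a good $\mathcal G$, and consider the staged stream for the resulting levels. Its *history* before phase $j$ consists of:

* the order and lists of phase $-1$;
* for each earlier phase and each label, the sequence of live entries without their positions, and the number of them that were emitted;
* the set $O_{j-1}\setminus T_j$ of closed labels, with their keys.

The history determines $q_j$ and $T_j$. Call $\pi$ *compatible* if it gives the closed labels their keys and maps $T_j$ to keys of level at least $j$.

The history has probability zero under an incompatible $\pi$. It has the same probability under all compatible $\pi$. Indeed, unopened labels had no live entries, and the labels of $T_j$ emitted list prefixes whose lengths do not depend on which keys of level at least $j$ they hold. So, given the history, $\pi$ is uniform among the compatible bijections.

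Step 1 of the algorithm produces the history before phase $0$ by sampling $\pi$ as needed. Suppose the history before phase $j$ has been produced.

* The live sequences of phase $j$ are conditionally independent of $\pi$ and have the law used in (a).
* Closed labels hold only keys of level below $j$, and $\sigma_j,\sigma_j'$ have not been used before. Hence (b) and (c) sample the relevant part of a uniform compatible bijection.
* The live positions in a list form a uniform subset of the given size, so (d) uses the correct laws. The values of a key outside $\mathcal G$ are read at most once, when its label is closed, so Lemma 4 applies.

After phase $J$ every opened label is closed, and step 3 samples the rest of $\pi$ correctly. By induction, the simulated history, bijection and final state are within negligible total variation distance of those of the staged stream.

*Step 2: the probes are cheap.* Implement the algorithm with (P1) and (P2).

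Step 1 of the algorithm probes positions up to $|O_{-1}|$ with $k=L$ and $j=0$. The labels in (c) receive keys at positions at most $|O_j|$ of $\sigma_j'$. By Lemma 3(c), they need $k\le L(L+1)$. All these probes cost at most
$$2L^2\bigl(|O_j|\,\omega(2^j)+L\bigr).\tag{2}$$

Now consider (b), where we may assume $n_j>0$. A given window of $\lceil Ln/n_j\rceil$ positions of $\sigma_j$ misses all keys of level at least $j$ with probability at most $e^{-L}$. So, except with negligible probability, the $\rho$-th such key has position at most $2\rho Ln/n_j$.

The $\rho$-th label $u$ of $T_j$ needs $k=L(Z_{u,j}+1)$, and the sorting ensures $\rho(Z_{u,j}+1)\le Y_j$. Also $n\omega(2^j)\ge n_j$. Hence its probe costs at most
$$3L^2\,Y_j\,\frac{n\,\omega(2^j)}{n_j}.\tag{3}$$
The same bound covers the probes with $k=L$ that scan $\sigma_j$.

By Lemma 3, the sum of (2) and (3) over all $j$ has expectation $O(sL^5)$ in the staged stream. Take $S=C_1sL^5$ with $C_1$ large, so that this sum exceeds $S$ with probability at most $1/4$. Let the decoder give up when a probe fails. By Step 1 and Lemma 1, it gives up with probability at most $1/2$. Outside a negligible event, it otherwise agrees with the unrestricted algorithm.

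*Step 3: the answer is acceptable.* If the final state has answer $a$, the decoder outputs $\pi\cdot a$. Let $\delta_A$ be the probability that this answer is unacceptable for $x$ on the staged stream, averaged over good $\mathcal G$. The law of the staged stream does not depend on $A$, and its frequencies are $x_{\pi(u)}$ except with probability $\eta/2$. By symmetry of the problem, $\mathbb E_A\delta_A\le\delta+\eta/2$.

Keep $\lceil\log_2(2/\eta)\rceil$ independent copies of $U_S$. The decoder draws $A$ once and uses the first copy on which it does not give up. For fixed $A$, the $r$-th copy is reached with probability at most $2^{1-r}$. The error is therefore at most $\eta/2+2(\delta_A+\eta/100)$, and averaging over $A$ gives the stated bound. Property 2 gives the size. $\square$

In particular, for symmetric problems with constant $\delta<1/4$, every DI sketch can be replaced by a mergeable one of error below $1/2$ at polylogarithmic cost. Conversely, a lower bound against the explicit tables $U_S$ yields a lower bound against all DI sketches.

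## 4 The Boundary of Duplicate-Insensitive Sketching

### 4.1 Basics

In this section $\eta=1/100$, so $L=\Theta(\log(2nN))$. For nonzero $x$ and $y$ define
$$\Delta(x,y)=\max_{t\in[N]}\Bigl|\ln\frac{W_x(t)}{W_y(t)}\Bigr|.$$
Let $a_x(t)=W_x(t)-W_x(t-1)$ be the number of keys of frequency at least $t$. These numbers determine $x$ up to permutation.

A *symmetric decision problem* asks to distinguish two disjoint nonempty sets $\mathcal X_0,\mathcal X_1$ of nonzero vectors, each closed under permutations. Its *gap* is
$$\Delta=\min\bigl(1,\ \min\{\Delta(x,y):x\in\mathcal X_0,\ y\in\mathcal X_1\}\bigr)>0.$$

### 4.2 Bounding the Space

For an $s$-bit DI sketch, let $\mu_x$ be the law of its answer on the staged stream with levels $\ell_i=\lfloor\log_2x_i\rfloor$ for $x_i>0$.

**Lemma 6.** *For nonzero $x$ and $y$,*
$$d_{TV}(\mu_x,\mu_y)\le O(sL)\sum_{t\ge1}\frac{|a_x(t)-a_y(t)|}{\min(W_x(t),W_y(t))}.\tag{4}$$
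*If $\Delta(x,y)\le1$, this is $O\bigl(sL^2\sqrt{\Delta(x,y)}\bigr)$.*

*Proof.* Suppose that $z$ arises from another vector by raising one entry from $t-1$ to $t$. With the same random choices, the two staged streams differ by one item. This item belongs to phase $-1$ if $t=1$, and otherwise to the phase $j$ with $2^j<t\le2^{j+1}$, for which $W_z(t)\le2W_z(2^j)$. By Lemma 2, it changes the state with probability $O(sL/W_z(t))$. If it does not, the answers agree.

Sort $x$ and $y$ decreasingly, which does not affect $\mu_x$ or $\mu_y$. Raise each to their coordinatewise maximum by unit steps. In total, $|a_x(t)-a_y(t)|$ steps end at value $t$, and capped sums only grow along the way. This proves (4).

Let $d=\Delta(x,y)\in(0,1]$. Consider a dyadic block $\tau\le t<2\tau$, and put $W=W_x(\tau)$. In this block the denominators in (4) are $\Omega(W)$, and $a_x(\tau)+a_y(\tau)=O(W/\tau)$. Cut the block into $O(1/\sqrt d)$ intervals of length at most $h=\lceil\tau\sqrt d\,\rceil$.

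If $a_x-a_y$ does not change sign on an interval, the numerators there telescope to $O(dW)$. If it does change sign, then $h\ge2$, so $h\le2\tau\sqrt d$. In that case each numerator is at most the drop of the nonincreasing function $a_x+a_y$ across the interval. These drops sum to $O(W/\tau)$ over the block.

Each kind of interval thus contributes $O(\sqrt d\,W)$ to the numerators. There are $O(L)$ blocks. $\square$

For the converse we estimate capped sums by the multilevel Monte Carlo method [15], which samples many keys coarsely and few keys precisely.

**Lemma 7.** *For $\epsilon\in(0,1)$, an ODI sketch of $O(\epsilon^{-2}L^8)$ bits estimates $w(t)=W(t)/t$ to within $\epsilon\max(w(t),1)$ for all $t\in[N]$ simultaneously, with probability at least $2/3$.*

*Proof.* We show that one copy of $U_S$ with $S=O(L^2/\epsilon^2)$ succeeds for a fixed $t$ with probability $0.9$. The median of $O(L)$ copies then proves the lemma. Assume $x\ne0$, and write $w=w(t)=\sum_iw_i$ with $w_i=\min(1,x_i/t)$.

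For $k<t$, let $B$ be the number of values of key $i$ up to $k/t$, and put $F_k(i)=\min(1,B/k)$. For $k\ge t$, put $F_k(i)=w_i$. A probe with parameters $k$ and $j=\lfloor\log_2t\rfloor$ reveals $F_k(i)$. We have
$$\mathbb E(F_k(i)-w_i)^2\le w_i/k,\qquad|\mathbb EF_k(i)-w_i|\le2w_i/\sqrt k.\tag{5}$$
The first bound follows from the binomial variance when $x_i\le t$, and by comparison with $x_i=t$ otherwise. The second follows from the first when $w_i\ge1/4$. When $w_i<1/4$, the bias is $\mathbb E(B/k-1)^+\le\mathbb E(B/k-w_i)^2\le w_i/k$.

Let $K$ be the least power of two that is at least $\min(t,C_2/\epsilon^2)$. For large $C_2$, (5) and independence across keys show that $\sum_iF_K(i)$ is within $\frac\epsilon2\max(w,1)$ of $w$ with probability $0.99$.

Write $F_K=\sum_kD_k$ over the powers of two $k\le K$, where $D_1=F_1$ and $D_k=F_k-F_{k/2}$. Then $\mathbb E\sum_iD_k(i)^2=O(w/k)$. Estimate $\sum_iD_k(i)$ by $n/m$ times the sum over the first $m$ keys of $\sigma_*$. The mean squared error is $O(nw/(mk))$, and it is zero when $m=n$.

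For each $k$, use the largest admissible $m$ for which all $m$ probes are answered. These probes cost at most $k(2mw/n+L)$. If $S\ge4KL$, then outside the exceptional event of Lemma 1, the chosen $m$ is $n$ or at least $nS/(8kw)$. The mean squared errors for all such $m$ form a geometric series with sum $O(w^2/S)$.

There are at most $L$ choices of $k$, so outside that event the expected total error is $O(Lw/\sqrt S)$. Take $S=C_3L^2/\epsilon^2$ with $C_3$ large and apply Markov's inequality. $\square$

**Theorem 8** (Capped-Sum Criterion). *Let $M\ge100nN^2$, and consider a symmetric decision problem with gap $\Delta$. Every DI sketch with error $1/3$ has $\Omega(\Delta^{-1/2}/L^2)$ bits, and some ODI sketch with error $1/3$ has $O(\Delta^{-2}L^8)$ bits. Hence a family of such problems has DI sketches of size $\mathrm{polylog}(nN)$ if and only if $\Delta\ge1/\mathrm{polylog}(nN)$.*

*Proof.* The lower bound is trivial for $\Delta=1$. Otherwise take $x\in\mathcal X_0$ and $y\in\mathcal X_1$ that attain the gap. Correctness forces $d_{TV}(\mu_x,\mu_y)\ge1/3-\eta$, and Lemma 6 applies.

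For the upper bound, use Lemma 7 with $\epsilon=\Delta/8$. Report a side that contains a vector for which all estimates meet the guarantee of that lemma.

Suppose that $x\in\mathcal X_0$ and $y\in\mathcal X_1$ both qualify. For $t$ up to the largest entry of either vector, $\max(W_x(t),W_y(t))\ge t$, and so
$$|W_x(t)-W_y(t)|\le2\epsilon\max(W_x(t),W_y(t)).$$
Beyond that point both functions are constant. Thus $\Delta(x,y)\le-\ln(1-2\epsilon)<\Delta$, a contradiction. $\square$

## 5 Discussion

### 5.1 Examples

Neither exponent in Theorem 8 can be improved. With a single key and a suitable $v=\Theta(\epsilon^{-2})$, distinguishing $x_1\le v$ from $x_1\ge(1+\epsilon)v$ has gap $\Theta(\epsilon)$. It needs $\Omega(\epsilon^{-2})$ bits, by the Gap-Hamming lower bound for distinct counting [25].

For the other extreme, build a vector with only even entries and a vector with only odd entries, each of length $2\tau$. For $v=\tau+1,\dots,2\tau$, put $(v,v)$ in the vector of the parity of $v$, and put $(v-1,v+1)$ in the other. Since
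$$2\min(v,t)-\min(v-1,t)-\min(v+1,t)=\mathbf 1[v=t],$$
the capped sums differ by $1$ for $\tau<t\le2\tau$ and agree elsewhere. So $\Delta=\Theta(\tau^{-2})$. Storing the at most $2\tau+1$ identifiers of the first key decides the problem in $O(\Delta^{-1/2}\log M)$ bits.

Inequality (4) also shows that the difficulty met in [16] with the AMS sketch is unavoidable. The vectors $(1,\dots,1)$ and $(\lceil2\sqrt n\rceil,1,\dots,1)$ have second moments that differ by a factor of at least $4$, while the sum in (4) is $O(1/\sqrt n)$. Estimating the second moment to within $1\pm\frac12$ with a DI sketch therefore takes $\Omega(\sqrt n/L)$ bits. A bound of this order is known for general algorithms on streams with deletions [18].

### 5.2 Limits of the Framework

Theorem 5 is false without symmetry. We use the Symmetric Index problem of Feldman et al. [14], with $n=4m^2$ keys. For strings $X,Y\in\{0,1\}^m$ and pointers $p,p'\in[m]$, the keys present are $(\mathsf a,t,X_t,p)$ and $(\mathsf b,t,Y_t,p')$ for all $t\in[m]$. It is promised that $X_{p'}=Y_p$, and this bit is the answer.

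An automaton can remember the side and pointer of the first item, ignore everything until the addressed position of the other side arrives, and then store its bit forever. It is DI and uses $O(\log n)$ bits.

An $s$-bit ODI sketch must instead recover the bit from its states on the two sides. Choose the input uniformly subject to the promise, and condition on the automaton and the pointers. On average, each state carries at most $s/m$ bits of information about the answer, since it does not depend on the other side's pointer. The two states are independent given the answer, so together they carry at most $2s/m$ bits. Error $1/3$ thus requires $s=\Omega(\sqrt n)$.

Quantiles over ordered keys are not symmetric, so our theorems do not cover them. The theorems also do not cover algorithms that answer correctly despite duplicates but change state when one arrives.

## 6 Conclusion

Once keys are subsampled and tables of all shapes are kept, Count-Min with bottom-$k$ cells is within a polylogarithmic factor of every duplicate-insensitive sketch on every symmetric problem in our model. For decision problems, the capped sums determine whether polylogarithmic space suffices.

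We have not optimized the exponent $11$, and our decoder may be slow because it inspects the competitor's transition function. The main question left open is whether the same tables compete with all streaming algorithms that tolerate duplicates, including those whose state reacts to them.

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. In *RANDOM*, 2002.

[2] K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla. On synopses for distinct-value estimation under multiset operations. In *SIGMOD*, 2007.

[3] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.

[5] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *PODS*, 2016.

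[6] V. Braverman and R. Ostrovsky. Zero-one frequency laws. In *STOC*, 2010.

[7] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *PODS*, 2014.

[8] E. Cohen. Stream sampling for frequency cap statistics. In *KDD*, 2015.

[9] E. Cohen. HyperLogLog hyperextended: Sketches for concave sublinear frequency statistics. In *KDD*, 2017.

[10] E. Cohen, J. Nelson, T. Sarlós, M. Singhal, and U. Stemmer. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. arXiv:2411.06370.

[11] J. Considine, F. Li, G. Kollios, and J. Byers. Approximate aggregation techniques for sensor databases. In *ICDE*, 2004.

[12] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

[13] G. Cormode and S. Muthukrishnan. Space efficient mining of multigraph streams. In *PODS*, 2005.

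[14] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108.

[15] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[16] M. Hadjieleftheriou, J. W. Byers, and G. Kollios. Robust sketching and aggregation of distributed data streams. Technical report, Boston University, 2005.

[17] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[18] T. S. Jayram and D. P. Woodruff. The data stream space complexity of cascaded norms. In *FOCS*, 2009.

[19] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38(4), 2011.

[20] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

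[21] Z. Liu, A. Manousis, G. Vorsanger, V. Sekar, and V. Braverman. One sketch to rule them all: Rethinking network flow monitoring with UnivMon. In *SIGCOMM*, 2016.

[22] S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson. Synopsis diffusion for robust aggregation in sensor networks. In *SenSys*, 2004.

[23] S. Pettie, D. Wang, and L. Yin. Non-mergeable sketching for cardinality estimation. arXiv:2008.08739.

[24] D. Ting. Streamed approximate counting of distinct elements: Beating optimal batch methods. In *KDD*, 2014.

[25] D. P. Woodruff. Optimal space lower bounds for all frequency moments. In *SODA*, 2004.
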